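# The Optimal Delay of Fully Distributed Sequential Hypothesis Tests That Must Stop Within Δ Slots of One Another

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fully distributed sequential test, every sensor of a network decides on its own when to stop and which hypothesis to accept. We ask what it costs to require that all sensors accept the same hypothesis and stop within Δ slots of one another. We consider two simple hypotheses, independent sensors with positive Kullback–Leibler divergences and square-integrable log-likelihood ratios, and unrestricted messages on a known connected graph. As the error probabilities tend to zero, with neither exponentially smaller than the other, we determine the optimal delay of every sensor relative to the centralized test, up to an additive constant. The constant depends only on bounds for the divergences and second moments, and not on the network, its size or Δ. The delay is the value of a combinatorial problem related to graph burning. It falls from the weighted mean eccentricity at Δ = 0 to the weighted mean distance for large Δ. On each fixed network, the lower bound holds even if the timing requirement may fail with a probability that tends to zero arbitrarily slowly. The upper bound is attained at all sensors by one test that never violates either requirement. For K identical sensors on an even ring and Δ ≥ 1, the delay is $K/2-\frac23\sqrt{K\Delta}+O(\Delta)$. On the $n$-dimensional hypercube, a single slot of tolerance reduces it from $n+O(1)$ to $n/2+O(\sqrt{n\log n})$.

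## I. Introduction

When all samples reach one location, the sequential probability ratio test (SPRT) minimizes the expected sample size under both hypotheses [2]. In a network without a fusion center, samples travel hop by hop while new ones keep arriving, and no sensor ever holds all the data. Li and Wang [1] showed that every sensor can nevertheless be order-2 asymptotically optimal: its expected stopping time exceeds the centralized one by a bounded amount as the error probabilities vanish. For their test based on sample dissemination, the network enters this amount through a weighted mean of hop distances.

That test treats the sensors as separate decision makers. Two sensors may accept opposite hypotheses, and one may stop long after another. This is unsuitable when the decision triggers a joint action, such as a group of vehicles braking or radios vacating a channel. It also affects the test itself. The model of [1] keeps every sensor sampling and relaying until the last one has stopped, so a sensor that has decided has no deadline for switching off.

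We therefore require a common decision, with all stopping times within Δ slots of one another, and ask how much later the sensors must then stop.

The answer comes from a succession of commitments. Suppose that sensor $k$ stops at time $t$. Any other sensor $j_1$ must then stop by time $t+\Delta$, whatever the samples that $k$ has not seen. So $k$ can rely only on evidence that $j_1$ will hold by that time. When $j_1$ stops, it commits any sensor $j_2$ to stop by $t+2\Delta$, and so on. Each sequence $k,j_1,j_2,\dots$ thus rules out some recent samples. We show that the optimal delay is set by the single sequence that rules out the most information.

### A. Overview

Sequential tests without a fusion center were analyzed by Sahu and Kar [3] for Gaussian samples, and by Li and Wang [1] for more general ones. The notion of order-2 optimality used in [1] follows Fellouris and Moustakides [4]. Carpentiero, Scala, Matta and Sayed [5] recently found the smallest loss caused by decentralization at a fixed sample size. For two hypotheses it amounts to a delay equal to a weighted mean of distances. These works impose no relation between the decisions or stopping times of different sensors. The distributed Chernoff test of Rangi, Franceschetti and Marano [6] includes a procedure for halting the network, but its optimality is of first order, which does not distinguish the delays studied here.

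Coordination in time is a classical subject in distributed computing. Halpern and Moses [7] linked simultaneous action to common knowledge, and action within a time window to $\varepsilon$-common knowledge. Gonczarowski and Moses [8] characterized the earliest response to a given event under pairwise timing constraints, using a fixed point of nested knowledge. The idea of following every sequence of commitments comes from this literature, and our stopping rule is an unrolled form of such a fixed point. In a statistical test, however, there is no given triggering event. The evidence is random and spread over the network, and the trigger must itself be optimized under error constraints.

The combinatorial problem that emerges is related to graph burning [9], [10], in which fires are lit one after another and each spreads at unit speed.

### B. Contributions

To our knowledge, the delay of a distributed sequential test under a constraint on the spread of its stopping times has not been determined before. Under the assumptions of Section II, we prove the following.

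- Every test whose stopping times lie within Δ slots of one another, with probability tending to one, has asymptotic delay at least an explicit quantity $g_{i,k}(\Delta)$ at sensor $k$ under hypothesis $i$ (Theorem 1).
- One test, using the same messages as the sample dissemination scheme of [1], attains this bound within a constant at every sensor and under both hypotheses (Theorem 2). It meets both coordination requirements with probability one. The constant is uniform over networks and over Δ, and it tends to one slot for large networks whose diameter is $o(\sqrt{K/\log K})$.
- For identical sensors, a tolerance of Δ slots lowers $g_{i,k}$ by at most $\sqrt{8K\Delta}$. Rings attain this order when $1\le\Delta\ll K$. On large hypercubes, one slot removes almost the entire cost of coordination (Proposition 2).

Section II formulates the problem. Section III proves the lower bound, and Section IV constructs and analyzes the test. Section V evaluates the delay on particular networks, and Section VI concludes.

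## II. Problem Statement and Background

The sensors $\mathcal N=\{1,\dots,K\}$, $K\ge2$, are the vertices of a known connected undirected graph with hop distance $\mathrm d$. In each slot $t\ge1$, sensor $\ell$ takes a sample $X_t^{(\ell)}$ with density $f_i^{(\ell)}$ under hypothesis $\mathcal H_i$, $i=0,1$. Under either hypothesis all samples are independent, and the two densities of each sensor are mutually absolutely continuous. Write

$$s_t^{(\ell)}=\log\frac{f_1^{(\ell)}(X_t^{(\ell)})}{f_0^{(\ell)}(X_t^{(\ell)})},\qquad S_t=\sum_{\ell}\sum_{u=1}^t s_u^{(\ell)}.$$

The Kullback–Leibler divergences are $\mathcal D_1^{(\ell)}=\mathbb E_1s_1^{(\ell)}$ and $\mathcal D_0^{(\ell)}=-\mathbb E_0s_1^{(\ell)}$, and their totals are $\mathcal D_i=\sum_\ell\mathcal D_i^{(\ell)}$. We assume the following throughout.

**Condition 1.** There are constants $\delta>0$ and $v<\infty$ such that, for every $\ell$ and $i$,
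$$\mathcal D_i^{(\ell)}\ge\delta,\qquad \mathbb E_0(s_1^{(\ell)})^2+\mathbb E_1(s_1^{(\ell)})^2\le v .$$

As in [1], within a slot each sensor samples, exchanges one message with its neighbors, and then may decide. Sensors continue to sample and relay after deciding. A sample of sensor $\ell$ can therefore influence sensor $k$ only after
$$\tau_k(\ell)=(\mathrm d(k,\ell)-1)^+$$
slots. The sample dissemination scheme of [1], in which every new sample is forwarded to all neighbors, delivers it with exactly this lag. Put
$$e(\ell)=\max_k\tau_k(\ell),\qquad L=\max_\ell e(\ell).$$
These are the eccentricity of $\ell$ and the diameter, each reduced by one.

A *profile* is a function $h:\mathcal N\to\mathbb Z$. It determines a set of samples and their log-likelihood ratio,
$$R_h(t)=\{(\ell,u):1\le u\le t-h(\ell)\},\qquad S_h(t)=\sum_{(\ell,u)\in R_h(t)}s_u^{(\ell)}.$$
Let $\mathcal F_h(t)$ be the $\sigma$-field generated by these samples and a random seed. The seed is independent of the samples and has the same law under both hypotheses. It allows for randomized tests. Note that $R_h(t)\cap R_{h'}(t)=R_{h\vee h'}(t)$, where $\vee$ is the pointwise maximum.

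**Definition 1.** A *distributed test* consists of an almost surely finite stopping time $T_k\ge1$ of $(\mathcal F_{\tau_k}(t))$ for each sensor $k$, and a decision $\hat H_k\in\{0,1\}$ determined at that time, such that
$$\mathbb P_0(\hat H_k=1)\le\alpha,\qquad \mathbb P_1(\hat H_k=0)\le\beta\qquad\text{for all }k. \tag{1}$$
For an integer $\Delta\ge0$, the test is *Δ-coordinated* if, almost surely under both hypotheses,
$$\hat H_1=\dots=\hat H_K,\qquad \max_kT_k-\min_kT_k\le\Delta. \tag{2}$$

This definition covers every choice of messages. Unless stated otherwise, limits are taken with the network, the densities and Δ fixed, and with
$$\alpha,\beta\to0,\qquad \beta\log\alpha\to0,\qquad \alpha\log\beta\to0 .$$
We measure delay from the reference times
$$\Lambda_1=\frac{\log(1/\alpha)}{\mathcal D_1},\qquad \Lambda_0=\frac{\log(1/\beta)}{\mathcal D_0}.$$

We will use Lorden's inequality [11]. If a random walk has i.i.d. steps $Y$ with mean $m>0$, its expected overshoot at the first passage above any level $x\ge0$ is at most $\mathbb E(Y^+)^2/m$. By Wald's identity, the passage time $\theta_x$ satisfies
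$$\mathbb E\theta_x\le x/m+\mathbb EY^2/m^2. \tag{3}$$
Wald's lower bound on the expected sample size, and (3) applied to the SPRT, give the following standard benchmark.

**Proposition 1.** The smallest expected stopping time under $\mathcal H_i$ of a centralized test with error probabilities at most $\alpha,\beta$ lies between $\Lambda_i-o(1)$ and $\Lambda_i+1+v/(K\delta^2)$.

We can now define the quantity that governs coordination.

**Definition 2.** A *schedule* is a sequence $\sigma=(j_0,j_1,\dots)$ of sensors in which every sensor occurs infinitely often. Its profile is
$$h_\sigma(\ell)=\max_{m\ge0}\{\tau_{j_m}(\ell)-m\Delta\}. \tag{4}$$
Let $\mathcal P_k$ be the set of profiles of schedules with $j_0=k$, and let $\mathcal P=\bigcup_k\mathcal P_k$. Define
$$g_{i,k}(\Delta)=\max_{h\in\mathcal P_k}\ \sum_\ell\frac{\mathcal D_i^{(\ell)}}{\mathcal D_i}\,h(\ell). \tag{5}$$

Every $h\in\mathcal P_k$ satisfies $0\le\tau_k\le h\le e\le L$. The two extreme cases are simple.

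- If $\Delta=0$, then $\mathcal P=\{e\}$, and (5) is the weighted mean of $e$.
- If $\Delta\ge L$, then $\mathcal P_k=\{\tau_k\}$, and (5) is the weighted mean of $\tau_k$. This is the distance term found in [1] for uncoordinated sample dissemination.

Profiles in $\mathcal P$ change by at most one across an edge, so counting along a spanning tree gives $|\mathcal P|\le(L+1)3^{K-1}$. For $\Delta\ge1$, terms of (4) with $m\ge1$ and $m\Delta\ge L$ can be dropped. Hence, for every Δ,
$$\log|\mathcal P|\le\min\{2K,\ L\log K\}. \tag{6}$$

All proofs below are written for $\mathcal H_1$. Those for $\mathcal H_0$ follow by exchanging the hypotheses. In the proofs we abbreviate $\mathcal D_1^{(\ell)},\mathcal D_1,g_{1,k}(\Delta)$ to $\mathcal D^{(\ell)},\mathcal D,g_k$, and write
$$\langle h\rangle=\sum_\ell\mathcal D^{(\ell)}h(\ell).$$

## III. Lower Bound on the Delay of Coordinated Tests

The lower bound needs much less than (2).

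**Theorem 1.** Fix $i\in\{0,1\}$. For every family of distributed tests satisfying (1) and
$$\mathbb P_i\Big(\max_jT_j-\min_jT_j>\Delta\Big)\to0,$$
and for every sensor $k$,
$$\liminf\,\big(\mathbb E_iT_k-\Lambda_i\big)\ge g_{i,k}(\Delta).$$

The proof rests on the following lemma. If one observer almost always stops no later than another, then a stopping time that lies between the two can be computed from the samples they share. Stopping times in the lemma take values in $\{1,2,\dots,\infty\}$.

**Lemma 1.** Fix profiles $h,h'$. Let $N$ and $N'$ be stopping times of $(\mathcal F_h(t))$ and $(\mathcal F_{h'}(t))$, depending on $(\alpha,\beta)$, such that
$$\mathbb P_1(N'\le N<\infty)\to1,\qquad \mathbb P_0(N'<\infty)\le\alpha .$$
Then there are stopping times $\tilde N$ of $(\mathcal F_{h\vee h'}(t))$ such that
$$\mathbb P_1(N'\le\tilde N\le N<\infty)\to1,\qquad \mathbb P_0(\tilde N<\infty)\le(1+o(1))\alpha .$$

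*Proof.* Put $\gamma=1-\mathbb P_1(N'\le N<\infty)$ and $\eta=\sqrt\gamma+\alpha$. Let $p_{i,t}$ be obtained by integrating the indicator of $\{N'>t\}$, under $\mathcal H_i$, over the samples in $R_{h'}(t)\setminus R_h(t)$. By independence,
$$p_{i,t}=\mathbb P_i(N'>t\mid\mathcal F_h(t))=\mathbb P_i(N'>t\mid\mathcal F_{h\vee h'}(t)).$$
Define $\tilde N=\inf\{t\ge1:p_{1,t}\le\eta\}$. Then
$$\mathbb P_1(\tilde N<N')=\sum_t\mathbb E_1[p_{1,t};\tilde N=t]\le\eta .$$
On $\{N=t<\tilde N\}$ we have $p_{1,t}>\eta$, so
$$\mathbb P_1(N<\tilde N)\le\frac1\eta\sum_t\mathbb E_1[p_{1,t};N=t]=\frac{\mathbb P_1(N<N')}{\eta}\le\frac\gamma\eta\le\eta .$$
This proves the first assertion.

The integral defining $p_{i,t}$ involves at most $n_0=\max_\ell|h(\ell)-h'(\ell)|$ samples from each sensor, and $n_0$ does not depend on $t,\alpha,\beta$. Let $\omega(\eta)$ be the supremum of $\mathbb P_0(G)$ over events $G$ that depend on the first $n_0$ samples of each sensor and satisfy $\mathbb P_1(G)\le\eta$. Absolute continuity gives $\omega(\eta)\to0$. Since $p_{1,t}\le\eta$ implies $p_{0,t}\le\omega(\eta)$,
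$$(1-\omega(\eta))\,\mathbb P_0(\tilde N<\infty)\le\sum_t\mathbb P_0(\tilde N=t,\ N'\le t)\le\alpha .\qquad\blacksquare$$

*Proof of Theorem 1.* Let $N_j=T_j$ if $\hat H_j=1$, and $N_j=\infty$ otherwise. Then $\mathbb P_0(N_j<\infty)\le\alpha$. With $\mathbb P_1$-probability tending to one, all the $N_j$ are finite and lie within Δ of one another.

Fix a schedule $\sigma$ with $j_0=k$, and put $h_m=\max_{r\le m}(\tau_{j_r}-r\Delta)$. We construct stopping times $\tilde N_m$ of $(\mathcal F_{h_m}(t))$ such that
$$\mathbb P_1\big(N_{j_m}-m\Delta\le\tilde N_m\le N_k<\infty\big)\to1,\qquad \mathbb P_0(\tilde N_m<\infty)\le(1+o(1))\alpha. \tag{7}$$
Start with $\tilde N_0=N_k$. Given $\tilde N_m$, the time
$$N'=\max\{1,\ N_{j_{m+1}}-(m+1)\Delta\}$$
is a stopping time for the profile $\tau_{j_{m+1}}-(m+1)\Delta$. With probability tending to one, $N_{j_{m+1}}\le N_{j_m}+\Delta$, and therefore $N'\le\tilde N_m$. Lemma 1 then provides $\tilde N_{m+1}$.

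After a fixed finite number of steps, $h_m$ equals $h=h_\sigma$. Call the resulting stopping time $\tilde N$. Since $h\ge\tau_k$, the time $T=\min(\tilde N,T_k)$ is a stopping time for sensor $k$. We may assume that $\mathbb E_1T_k<\infty$.

The event $\{T\le L\}$ is contained in the union of $\{\hat H_k=0\}$ and $\{\min(\tilde N,N_k)\le L\}$. The second event has $\mathbb P_0$-probability $O(\alpha)$ and depends only on the seed and the first $L$ slots. Hence $\mathbb P_1(T\le L)\to0$. Writing $\zeta_t=S_{\tau_k}(t)$, Wald's identity gives
$$\mathbb E_1\zeta_T=\sum_\ell\mathcal D^{(\ell)}\,\mathbb E_1(T-\tau_k(\ell))^+=\mathcal D\,\mathbb E_1T-\langle\tau_k\rangle+o(1). \tag{8}$$

To bound the left side from below, split the sample space into
$$G_1=\{\tilde N\le T_k\},\qquad G_2=\{T_k<\tilde N,\ \hat H_k=1\},\qquad G_3=\{T_k<\tilde N,\ \hat H_k=0\}.$$
Their $\mathbb P_1$-probabilities satisfy $\pi_1\to1$, $\pi_2\to0$ and $\pi_3\le\beta$. For an event $G$ of probability $\pi$, Jensen's inequality gives
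$$\mathbb E_1[Y;G]\ge\pi\log\frac{\pi}{\mathbb E_1[e^{-Y};G]}.$$
By a change of measure and (7),
$$\mathbb E_1[e^{-S_h(\tilde N)};G_1]\le(1+o(1))\alpha,\qquad \mathbb E_1[e^{-\zeta_T};G_2]\le\alpha,\qquad \mathbb E_1[e^{-\zeta_T};G_3]\le1.$$
It follows that
$$\mathbb E_1[S_h(\tilde N);G_1]+\mathbb E_1[\zeta_T;G_2\cup G_3]\ge(1-\pi_3)\log\frac1\alpha+\sum_{r=1}^3\pi_r\log\pi_r-o(1)\ge\log\frac1\alpha-o(1). \tag{9}$$

It remains to account for $\xi=\zeta_{\tilde N}-S_h(\tilde N)$ on $G_1$. On $\{\tilde N=t\}$, this is a sum of at most $L$ log-likelihood ratios from each sensor, all independent of $\mathcal F_h(t)$. Thus $\xi\mathbf 1\{\tilde N<\infty\}$ is uniformly integrable. For $t\ge L$, the conditional mean of $\xi$ is $\langle h-\tau_k\rangle$. Since $\mathbb P_1(G_1\cap\{\tilde N\ge L\})\to1$,
$$\mathbb E_1[\xi;G_1]=\langle h-\tau_k\rangle+o(1). \tag{10}$$

Adding (9) and (10) and comparing with (8), we obtain
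$$\mathcal D\,\mathbb E_1T_k\ge\mathcal D\,\mathbb E_1T\ge\log(1/\alpha)+\langle h\rangle-o(1).$$
Maximizing over the finite set $\mathcal P_k$ completes the proof. $\blacksquare$

**Remark 1.** The probability of violating the timing requirement may vanish arbitrarily slowly, but the network is fixed while it does so. Theorem 1 makes no claim about a fixed positive probability of violation.

## IV. An Asymptotically Optimal Coordinated Test via Sample Dissemination

Theorem 1 shows that sensor $k$ must be prepared for every schedule that starts at $k$. We now show that it suffices to wait until each of these schedules, separately, leaves enough evidence. The sensors run sample dissemination, so sensor $k$ holds $R_{\tau_k}(t)$ at time $t$. Set
$$B=\log\frac{|\mathcal P|}{\alpha},\qquad A=\log\frac{|\mathcal P|}{\beta}.$$

We define *certificates* by recursion on time. A pair $(h,t)$ with $h\in\mathcal P$ and $t>2L$ is a certificate for $\mathcal H_1$ if the following hold.

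1. $S_h(t)\ge B$.
2. $S_u>0$ for all $t-2L\le u\le t-L$.
3. There is no certificate $(h',t')$ for $\mathcal H_0$ with $t'<t-L$.

A certificate for $\mathcal H_0$ is defined symmetrically, with $S_h(t)\le-A$, with $S_u<0$, and with no certificate for $\mathcal H_1$ before time $t-L$. The *support* of $(h,t)$ is $R_h(t)$. Items 2 and 3 involve only samples taken by time $t-L$, and these all belong to the support. Hence the samples in the support determine whether a pair is a certificate.

The stopping rule is
$$T_k=\min\{t\ge1:\ \text{for every }h\in\mathcal P_k,\ R_h(t)\text{ contains the support of a certificate}\}. \tag{11}$$
The sensor accepts the hypothesis of these certificates, which Lemma 2 shows to be unambiguous. It can evaluate (11) because $R_h(t)\subseteq R_{\tau_k}(t)$ for $h\in\mathcal P_k$.

**Theorem 2.** There is a constant $C=C(\delta,v)$ with the following property. For every network satisfying Condition 1 and every Δ, the test (11) is a Δ-coordinated distributed test, and
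$$\limsup\,\big(\mathbb E_iT_k-\Lambda_i\big)\le g_{i,k}(\Delta)+C\qquad\text{for all }k\text{ and }i=0,1. \tag{12}$$
In (12), $C$ may also be replaced by
$$1+\frac{3v}{K\delta^2}+\frac{2\log|\mathcal P|+\sqrt{2KvL\log|\mathcal P|}}{K\delta}. \tag{13}$$

Together with Theorem 1 and Proposition 1, this shows that the optimal delay of a Δ-coordinated test relative to the centralized one is $g_{i,k}(\Delta)+O(1)$, uniformly in the network and in Δ. By (6), the quantity (13) tends to $1$, uniformly in Δ, along any sequence of networks with fixed $\delta,v$ for which $K\to\infty$ and $L^2\log K=o(K)$.

Theorem 2 follows from three lemmas.

### A. Coordination and Error Probabilities

**Lemma 2.** On every sample path, all certificates are for the same hypothesis, and $T_j\le T_k+\Delta$ for all $j,k$. The error constraints (1) hold.

*Proof.* Suppose that there are certificates for opposite hypotheses at times $t'\le t$. Item 3 forces $t'\ge t-L$. Then $u=t'-L$ lies in the window of item 2 for both certificates, so $S_u$ is both positive and negative. This is impossible.

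Next suppose that $T_k=t$, and let $\sigma$ be any schedule starting at $j$. Placing $k$ in front of $\sigma$ gives a schedule $\sigma'$ with
$$h_{\sigma'}=\tau_k\vee(h_\sigma-\Delta).$$
Thus $R_{h_{\sigma'}}(t)\subseteq R_{h_\sigma}(t+\Delta)$. The smaller set contains the support of a certificate, by (11), and so does the larger one. As $\sigma$ was arbitrary, $T_j\le t+\Delta$.

Finally, for each $h\in\mathcal P$, the process $e^{S_h(t)}$ is a nonnegative $\mathbb P_0$-martingale with mean one. By the maximal inequality, the $\mathbb P_0$-probability that any certificate for $\mathcal H_1$ exists is at most $|\mathcal P|e^{-B}=\alpha$. The other error is bounded in the same way. $\blacksquare$

### B. Expected Stopping Time

For $0\le\lambda\le1$, Taylor's formula gives
$$e^{-\lambda s}\le1-\lambda s+\tfrac12\lambda^2s^2\max(1,e^{-s}).$$
Since $\mathbb E_1[s^2e^{-s}]=\mathbb E_0s^2$ for a log-likelihood ratio $s$, Condition 1 implies
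$$\mathbb E_1\exp\{\lambda(\mathcal D^{(\ell)}-s_1^{(\ell)})\}\le e^{\lambda^2v/2},\qquad 0\le\lambda\le1. \tag{14}$$
Taking $\lambda=1$ shows that $\mathcal D^{(\ell)}\le v/2$. Put $V=Kv$. Taking $\lambda=\mathcal D/V$ gives
$$\mathbb P_1(S_n\le0)\le e^{-n\mathcal D^2/(2V)}. \tag{15}$$

For a function $\phi:\mathcal N\to\{0,1,\dots\}$, define the centered sum
$$Z(\phi)=\sum_\ell\sum_{u=1}^{\phi(\ell)}\big(\mathcal D^{(\ell)}-s_u^{(\ell)}\big).$$
Let $\Phi=\{e-h:h\in\mathcal P_k\}$ and $\phi_*=\min_{\phi\in\Phi}\langle\phi\rangle=\langle e\rangle-\mathcal Dg_k$. The schedule that leaves the least evidence depends on the data, and need not be the one that maximizes (5). The cost of this effect is
$$\Gamma=\mathbb E_1\max_{\phi\in\Phi}\big\{Z(\phi)-(\langle\phi\rangle-\phi_*)\big\}.$$

**Lemma 3.** The test (11) has finite expected stopping times, and
$$\mathbb E_1T_k\le\frac{B+\Gamma}{\mathcal D}+g_k+1+\frac{3V}{\mathcal D^2}+o(1).$$

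*Proof.* Let $Y_t=\min_{h\in\mathcal P_k}S_h(t)$. Call a time $t$ *good* if $t>2L$, $Y_t\ge B$, and item 2 holds at $t$.

At a good time there are two possibilities. If item 3 holds, then $(h,t)$ is a certificate for every $h\in\mathcal P_k$. Otherwise there is a certificate for $\mathcal H_0$ before time $t-L$, and its support lies in every $R_h(t)$. In both cases $T_k\le t$. Therefore $T_k$ is at most one plus the number of times $t\ge1$ that are not good.

First consider the times with $Y_t\ge B$ that are not good. Markov's inequality gives $\mathbb P_1(Y_t\ge B)=O(t/B)$, so those with $t\le B^{1/3}$ have expected number $O(B^{-1/3})$. For large $B$, the later ones require a failure of item 2. Their expected number is finite and tends to zero by (15).

Next consider the times with $Y_t<B$. For $t\ge L$, write $Y_t=S_{t-L}+W_t$. The variable $W_t$ is independent of $S_{t-L}$, and its law is that of a fixed variable $W$. Separating the samples in $R_e(t)$, which are common to all profiles, we find
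$$\mathbb E_1W=\mathcal DL-\langle e\rangle+\mathbb E_1\min_{\phi\in\Phi}\{\langle\phi\rangle-Z(\phi)\}=\mathcal D(L-g_k)-\Gamma. \tag{16}$$
With $U(x)=\sum_{n\ge0}\mathbb P_1(S_n<x)$, the expected number of times $t\ge1$ with $Y_t<B$ is at most $L-1+\mathbb E_1U(B-W)$.

For $x\ge0$, the expected number of indices before the first passage of $S_n$ above $x$ is at most $x/\mathcal D+1+V/\mathcal D^2$, by (3). By (15) and the strong Markov property, the expected number of later indices with $S_n<x$ is at most $2V/\mathcal D^2$. Since $U$ is nondecreasing,
$$U(x)\le x^+/\mathcal D+1+3V/\mathcal D^2\qquad\text{for all real }x.$$
Finally, $\mathbb E_1(B-W)^+=B-\mathbb E_1W+o(1)$. Combining these estimates with (16) proves the lemma. $\blacksquare$

### C. A Bound That Is Uniform in the Network

A union bound over $\Phi$ is enough for (13). To obtain a constant for all networks, including those with diameter of order $K$, we use the structure of schedules.

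**Lemma 4.** We have $\Gamma\le\log|\mathcal P|+\sqrt{2VL\log|\mathcal P|}$. Moreover, $\Gamma\le C_1K$, where $C_1$ depends only on $\delta$ and $v$.

*Proof.* Every $\phi\in\Phi$ is at most $L$. By (14), for $0<\lambda\le1$,
$$\Gamma\le\mathbb E_1\max_\Phi Z\le\frac{\log|\mathcal P|}{\lambda}+\frac{\lambda VL}{2}.$$
Optimizing over $\lambda$ gives the first bound.

If $\Delta=0$ or $\Delta\ge L$, then $\Phi$ has one element and $\Gamma=0$. So assume $1\le\Delta<L<K$, and put $\varrho=\sqrt{K\Delta}$, so that $\Delta\le\varrho\le K$. With $a_j=e-\tau_j\ge0$, the elements of $\Phi$ are
$$\phi_\sigma=\min_{m\ge0}\,(a_{j_m}+m\Delta).$$
The quantity $a_j(\ell)$ is 1-Lipschitz in $j$ and 2-Lipschitz in $\ell$, with respect to $\mathrm d$. In particular, $\phi_\sigma$ is 2-Lipschitz.

*Step 1: a tall $\phi$ is far from minimal.* Let $\phi=\phi_\sigma$ attain its maximum $y$ at $\ell_0$, and choose $j$ with $a_j(\ell_0)=0$. Insert $j$ into $\sigma$ immediately after $j_0$. The new element $\phi'\in\Phi$ satisfies $\phi'\le\min(\phi,a_j)+\Delta$. The Lipschitz bounds give
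$$\phi(\ell)-a_j(\ell)\ge y-4\,\mathrm d(\ell,\ell_0).$$
Since $y\le e(\ell_0)$, there is a sensor at each distance $0,1,\dots,y$ from $\ell_0$. Also $\sum_{r\ge0}(y-4r)^+\ge y^2/8$. Hence $\phi_*\le\langle\phi'\rangle\le\langle\phi\rangle+\mathcal D\Delta-\delta y^2/8$, that is,
$$\langle\phi\rangle-\phi_*\ge\frac{\delta}{8}(\max\phi)^2-\mathcal D\Delta. \tag{17}$$

Assign to $\phi$ the smallest power of two $M=2^I$ with $M\ge\max(\varrho,\max\phi)$, and put $x=M/\varrho\ge1$. Then $M<2K$. We claim that
$$\langle\phi\rangle-\phi_*\ge K\Big(\frac{\delta x^2}{32}-\frac v2\Big). \tag{18}$$
This is trivial if the right side is not positive. Otherwise $x>2$, because $\delta\le v/2$, and so $\max\phi>M/2$. Then (18) follows from (17), together with $\mathcal D\le Kv/2$ and $\Delta\ge1$.

*Step 2: approximation from below.* Fix $M$ and consider all $\phi$ to which it is assigned. Only the terms with $m<n=\lfloor M/\Delta\rfloor+1$ matter in the definition of $\phi$, and
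$$M/\Delta<n\le2M/\Delta.$$

For $1\le p\le I$, let $r=M2^{-p}<K$. Fix a maximal set of sensors with pairwise distances greater than $r$. Every sensor lies within distance $r$ of this set. If the set has more than one element, the balls of radius $\lfloor r/2\rfloor$ around its elements are disjoint and each contains more than $r/2$ sensors. So in all cases it has at most $2K/r$ elements.

Let $j_m'$ be an element of this set within distance $r$ of $j_m$, and define
$$\psi_p=\min_{m<n}\big(a_{j_m'}+r\lfloor m\Delta/r\rfloor\big)-r .$$
Then $\phi-3r\le\psi_p\le\phi$.

The function $\psi_p$ is determined by the *unordered* set of pairs $(j_m',\lfloor m\Delta/r\rfloor)$, $m<n$. Because $K\Delta\le M^2$, the number of possible pairs is at most
$$\frac{2K}{r}\Big(\frac Mr+1\Big)\le\frac{4^{p+1}K}{M}\le4^{p+1}n .$$
A set of size $Qn$ has at most $(3Q)^n$ subsets of size at most $n$. Hence $\psi_p$ has at most $(3\cdot4^{p+1})^n\le\exp(4pn)$ possible values. Put $\psi_{I+1}=\phi$. It has at most $K^n\le4^{In}$ possible values, so the same bound holds for $p=I+1$.

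Now let $\phi_0=0$ and $\phi_p=\max(0,\psi_1,\dots,\psi_p)$. These integer-valued functions increase to $\phi_{I+1}=\phi$, and
$$0\le\phi_p-\phi_{p-1}\le6M2^{-p}. \tag{19}$$
The logarithm of the number of possible pairs $(\phi_{p-1},\phi_p)$ is at most
$$4n(1+\dots+p)\le8p^2M/\Delta. \tag{20}$$

*Step 3: chaining.* We apply the usual chaining argument [12]. Since the approximations increase, only the one-sided bound (14) is needed.

Let $\lambda_p=2^{p/2}/(2\varrho)$. This is at most one, because $2^p\le2M<4K\le4\varrho^2$. By (14) and (19), for each possible pair and each $w>0$,
$$\mathbb P_1\Big(Z(\phi_p)-Z(\phi_{p-1})>\frac{w}{\lambda_p}+3\lambda_pVM2^{-p}\Big)\le\exp(-w).$$
For $z\ge0$, take $w=8p^2M/\Delta+p+x+z$. Use (20) and sum over all pairs, all $p$ and all $M$. The values of $x$ are at least one and double from one $M$ to the next, so the total probability is at most $\exp(-z)$.

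Outside an event of this probability, we can add the increments for every $\phi\in\Phi$. Using $\varrho M/\Delta=Kx$ and $\varrho\le K$, we obtain
$$Z(\phi)\le K\sum_{p\ge1}2^{-p/2}\Big[\big(16p^2+2p+2+\tfrac32v\big)x+2z\Big]\le K\big[c(1+v)x+5z\big],$$
where $c$ is an absolute constant. Subtracting (18) and maximizing over $x$ gives
$$\max_{\phi\in\Phi}\{Z(\phi)-(\langle\phi\rangle-\phi_*)\}\le K\Big[\frac{8c^2(1+v)^2}{\delta}+\frac v2+5z\Big]$$
with probability at least $1-\exp(-z)$. Integrating over $z$ proves the second bound. $\blacksquare$

*Proof of Theorem 2.* Lemma 3 and its counterpart under $\mathcal H_0$ show that the test stops almost surely. By Lemma 2, it satisfies (1) and (2). Substituting $B=\log(1/\alpha)+\log|\mathcal P|$ and $\mathcal D\ge K\delta$ into Lemma 3 gives
$$\limsup\,(\mathbb E_1T_k-\Lambda_1)\le g_k+1+\frac{3v}{K\delta^2}+\frac{\log|\mathcal P|+\Gamma}{K\delta}.$$
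The first bound of Lemma 4 yields (13). The second bound and (6) yield (12) with $C=1+3v/\delta^2+(2+C_1)/\delta$. $\blacksquare$

**Remark 2.** A sensor using (11) may switch off Δ slots after its own decision, since all other sensors have decided by then. On the other hand, the rule ranges over a set $\mathcal P_k$ that can be exponentially large, and we do not claim an efficient implementation. We have not tried to make $C(\delta,v)$ small.

**Remark 3.** The proofs use only that the lags are integers, that $0\le\tau_k(\ell)\le\mathrm d(k,\ell)$, and that $\tau_k(\ell)$ is 1-Lipschitz in each argument. If $q$ rounds of messages are allowed per slot, as for the consensus algorithm in [1], both theorems therefore hold with $\tau_k(\ell)=(\lceil\mathrm d(k,\ell)/q\rceil-1)^+$.

## V. Examples

Suppose that all sensors have the same pair of densities. The weights in (5) are then uniform, and we write $g_k(\Delta)$ under both hypotheses.

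A simple way to use the tolerance is to let sensor $k$ rely only on samples that *all* sensors will hold Δ slots later. The corresponding profile is $\tau_k\vee(e-\Delta)$, which saves at most Δ slots compared with $\Delta=0$. The optimal test can save far more, because a schedule names only one new sensor every Δ slots.

**Proposition 2.** For identical sensors and $\Delta\ge1$, the following hold.

(a) On every network, $0\le g_k(0)-g_k(\Delta)\le\sqrt{8K\Delta}$.

(b) On a ring with an even number $K\ge4$ of sensors, $g_k(0)=K/2-1$ and $g_k(L)=K/4-1+1/K$. Moreover, with an absolute implied constant,
$$g_k(\Delta)=\frac K2-\frac23\sqrt{K\Delta}+O(\Delta).$$

(c) On the hypercube of dimension $n\ge4$, $g_k(0)=n-1$ and
$$\frac n2-1\le g_k(L)\le g_k(1)\le\frac n2+\frac12\sqrt{n\log n}.$$

*Proof.* (a) The derivation of (17) is valid for every $\Delta\ge1$. Apply it to a minimizing $\phi$, with $\delta$ equal to the common divergence. This gives $\max\phi\le\sqrt{8K\Delta}$. The mean of this $\phi$ is $g_k(0)-g_k(\Delta)$.

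(b) The two extreme values are the means of $e$ and $\tau_k$. Let $\bar j$ be the sensor opposite to $j$, so that $\mathrm d(j,\ell)=K/2-\mathrm d(\bar j,\ell)$. Then
$$h_\sigma=(K/2-1-b_\sigma)^+,\qquad b_\sigma(\ell)=\min_m\{m\Delta+\mathrm d(\bar j_m,\ell)\}\le K/2 .$$
If a fire is lit at $\bar j_m$ at time $m\Delta$ and spreads one hop per slot, then $b_\sigma(\ell)$ is the time at which $\ell$ starts to burn. Up to an error of at most one, $g_k(\Delta)$ is $K/2-1$ minus the smallest mean burning time.

At time $t$, fire $m$ covers at most $F_m(t)=(2(t-m\Delta)+1)^+$ sensors. So at most $\min\{F(t),K\}$ sensors burn, where $F=\sum_mF_m$.

One schedule attains this bound for all $t$. Let $t^*$ be the largest integer with $F(t^*)\le K$. Partition the ring into arcs $J_m$, possibly empty, with
$$F_m(t^*)\le|J_m|\le F_m(t^*+1).$$
Rotate the partition so that $\bar k$ is a midpoint of $J_0$, and light fire $m$ at a midpoint of $J_m$, or anywhere if $J_m$ is empty. The fires are disjoint up to time $t^*$ and cover the ring at time $t^*+1$.

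The smallest mean burning time is therefore $\sum_{t\ge0}(1-F(t)/K)^+$. Comparison with an integral gives $t^2/\Delta\le F(t)\le(t+2\Delta)^2/\Delta$. Hence this sum is $\frac23\sqrt{K\Delta}+O(\Delta)$.

(c) Every eccentricity is $n$ and every mean distance is $n/2$, which gives all the claims except the last inequality. For $\ell$ uniform on the cube, each $\mathrm d(j,\ell)$ is binomial with parameters $n$ and $1/2$. Thus, for every schedule and every $\lambda>0$, the mean of $h_\sigma$ is at most
$$\frac n2+\frac1\lambda\log\sum_{m\ge0}\exp\Big(\frac{\lambda^2n}{8}-\lambda m\Big)\le\frac n2+\frac{\lambda n}{8}+\frac1\lambda\log\Big(1+\frac1\lambda\Big).$$
Take $\lambda=2\sqrt{(\log n)/n}$, for which $1+1/\lambda\le\sqrt n$ when $n\ge4$. $\blacksquare$

On both the ring and the hypercube, exact simultaneity asymptotically doubles the delay of uncoordinated sample dissemination. The two networks respond very differently to a tolerance. On the ring, Δ must be of order $K$ to remove a fixed fraction of the extra delay. On the hypercube, $\Delta=1$ removes all but a vanishing fraction of it.

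## VI. Conclusions

For independent sensors satisfying Condition 1, a fully distributed sequential test can be required to reach one decision within a window of Δ slots and still be order-2 asymptotically optimal at every sensor. Its optimal delay is the value of the scheduling problem (5), up to a constant that does not depend on the network or on Δ. One test attains this value at all sensors and under both hypotheses, so to this accuracy no sensor's delay needs to be traded against another's.

Several questions remain open. One is the exact additive constant. A second is the optimal delay when the timing requirement may fail with a fixed positive probability. A third is whether the same delay can be reached with polynomial computation, or with the scalar messages of a consensus algorithm.

## References

[1] S. Li and X. Wang, "Order-2 asymptotic optimality of the fully distributed sequential hypothesis test," arXiv:1606.04203, 2016.

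[2] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, pp. 326–339, 1948.

[3] A. K. Sahu and S. Kar, "Distributed sequential detection for Gaussian shift-in-mean hypothesis testing," *IEEE Trans. Signal Process.*, vol. 64, 2016; arXiv:1411.7716.

[4] G. Fellouris and G. V. Moustakides, "Decentralized sequential hypothesis testing using asynchronous communication," *IEEE Trans. Inf. Theory*, vol. 57, 2011; arXiv:0908.4262.

[5] M. Carpentiero, F. Scala, V. Matta, and A. H. Sayed, "A fundamental limit in decentralized decision-making," arXiv:2609.07479, 2026.

[6] A. Rangi, M. Franceschetti, and S. Marano, "Distributed Chernoff test: Optimal decision systems over networks," arXiv:1809.04587, 2018.

[7] J. Y. Halpern and Y. Moses, "Knowledge and common knowledge in a distributed environment," *J. ACM*, vol. 37, pp. 549–587, 1990.

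[8] Y. A. Gonczarowski and Y. Moses, "Timely common knowledge," in *Proc. 14th Conf. Theoretical Aspects of Rationality and Knowledge (TARK)*, 2013.

[9] N. Alon, "Transmitting in the $n$-dimensional cube," *Discrete Appl. Math.*, vol. 37/38, pp. 9–11, 1992.

[10] A. Bonato, J. Janssen, and E. Roshanbin, "How to burn a graph," *Internet Math.*, vol. 12, pp. 85–100, 2016.

[11] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, pp. 520–527, 1970.

[12] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
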